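# Stochastic Adaptive Linear Quadratic Games Without an Agreement to Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-sum linear-quadratic stochastic differential games with a long-run average payoff and an indefinite state weight, equilibria are usually defined by admitting only those strategy pairs that stabilize the system. Two adversaries are thus supposed to cooperate. In this paper, each player must instead guard against every control of the opponent, and against the less favorable of the upper and lower limits of the average payoff. For stabilizable systems, we show that neither player can force an infinite payoff, even after a small change of the weights, if and only if the Riccati flow has a robustly invariant compact convex set containing the origin. Such a game has an almost sure saddle point in feedback strategies, which cannot always be replaced by linear time-invariant ones. When the system matrices are unknown and both inputs are observed, we construct adaptive strategies that stabilize every such game almost surely, although each player protects only his own payoff. On any given compact set of such games, they also guarantee the exact value with probability at least $1-\varepsilon$. Finally, $\varepsilon$ cannot in general be zero, even if only two systems are possible.

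## I. Introduction

Many engineering and economic systems are operated by parties with opposed interests, none of whom can keep the system stable alone. Differential games are a standard model for such conflicts. A basic question about this model is whether stability has to be agreed upon, or whether it results from self-interest.

Linear-quadratic zero-sum games on an infinite horizon have been studied for half a century. For a nonnegative state weight, the upper value is described by $H^\infty$ theory [2]. Even there, Mageirou [3] and Jacobson [4] pointed out that the Riccati feedbacks need not form a saddle point against unrestricted replies. The usual remedy is to admit only stabilizing pairs (see [5]). Within that class, Sun, Yong and Zhang [6] characterized closed-loop saddle points by the algebraic Riccati equation. Sun and Yong [7] analyzed long horizons with indefinite weights, assuming a stable system and a uniformly convex-concave payoff.

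For unknown parameters, the weighted least squares theory of [8], [9] solves the adaptive linear-quadratic control problem. Liu and Guo [1] brought it to zero-sum games. Their setting is unusually wide: the state weight has no sign, the system is only jointly controllable, and the payoff is evaluated along sample paths. It rests on the supposition, made in Remark 1 of [1], that both players put stability first. Later work includes regret bounds for a nonnegative state weight when both players follow a common algorithm [10], and learning by players who are unaware of their opponents [11]. Minimax adaptive control [12] treats arbitrary disturbances, with a positive state weight and a gain criterion.

It is natural to ask what remains of the game in [1] when that supposition is dropped. Which games still have a value? Do players who learn selfishly still stabilize the system? Can they still secure the value almost surely? To the best of our knowledge, these questions have not been studied.

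In this paper we answer them as follows. Firstly, for stabilizable systems, we characterize the games in which neither player can force an infinite payoff under small changes of the weights. The condition is that the Riccati flow has a convex *trap*. It is strictly stronger than convergence of the finite-horizon Riccati solutions to a stabilizing one. Secondly, we turn a trap into a saddle point against all controls. Thirdly, for players who observe both inputs, we construct adaptive strategies that need no controllability, common estimator or excitation. They stabilize every game with a trap, and on a given compact set of such games they secure the exact value with probability at least $1-\varepsilon$. Finally, we show that probability one is in general unattainable.

Several tools are borrowed. Storage functions are due to Willems [13], and maxima of quadratic forms are familiar as Lyapunov functions [14]. The half-plane property of Riccati flows used in Lemma 3 belongs to Weyl–Titchmarsh theory [15]. Switching through a list of controllers goes back to [16], [17], and trying optimistic models first is the principle of [18]. For another criterion, nonlinear control was shown to outperform linear control in [19].

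Section II formulates the problem and states the results. Section III proves the theorems, and Section IV concludes the paper. The Appendix proves two lemmas and two propositions.

## II. Problem Formulation and Main Results

### A. Problem Formulation

Consider the system
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+D\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $(w(t),\mathscr F_t)$ is a standard Wiener process and $D$ is arbitrary. Write $\theta=(A,B_1,B_2,D)$, $B=[B_1,B_2]$ and $\varphi=(x,u_1,u_2)$. Player 1 pays Player 2 at the rate
$$q(\varphi)=x^TQx+u_1^TR_1u_1-u_2^TR_2u_2,$$
where $Q=Q^T$, $R_1>0$ and $R_2>0$ are known. Put
$$\Pi_\lambda(T)=\int_0^T\big(q(\varphi)+\lambda|\varphi|^2\big)dt,\qquad \Pi=\Pi_0,$$
$$\overline J=\limsup_{T\to\infty}\frac{\Pi(T)}T,\qquad \underline J=\liminf_{T\to\infty}\frac{\Pi(T)}T.$$
The game with $\Pi_\lambda$ in place of $\Pi$ is denoted by $\Gamma_\lambda$. Its weights are $(Q+\lambda I,R_1+\lambda I,R_2-\lambda I)$.

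A *control* is any progressively measurable process that is a.s. locally square integrable. A *strategy* applies a causal functional of the state path which is Lipschitz in the supremum norm and bounded at the zero path, locally uniformly in time. It may use private randomization independent of $w$. It may also replace the functional at stopping times, finitely often in each bounded interval, on the basis of the past of $\varphi$. These are the data used by the estimator in [1]. A strategy played against a control or another strategy determines a unique solution of (1).

*Definition 1:* A strategy of Player 1 *guarantees* $v$ if $\overline J\le v$ a.s. against every control of Player 2. A strategy of Player 2 guarantees $v$ if $\underline J\ge v$ a.s. against every control of Player 1. Player 2 *breaks* the game if he has a strategy giving $\overline J=+\infty$ a.s. against every control. Player 1 breaks it if he has a strategy giving $\underline J=-\infty$ a.s. against every control.

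The admissibility condition of [1] is
$$\limsup_{T\to\infty}\frac1T\int_0^T|\varphi|^2dt<\infty\quad\text{a.s.} \tag{2}$$
Here it will appear only as a conclusion.

### B. Traps of the Riccati Flow

For symmetric $G$ and $x,p\in\mathbb R^n$, let
$$S=B_1R_1^{-1}B_1^T-B_2R_2^{-1}B_2^T,\qquad \mathcal R(G)=A^TG+GA+Q-GSG,$$
$$H(x,p)=x^TQx+2p^TAx-p^TSp.$$
A symmetric zero $P$ of $\mathcal R$ is *stabilizing* if $A-SP$ is stable. There is at most one, and by the implicit function theorem it persists and varies continuously under small changes of the data. When it exists, we write $V(\theta)=\operatorname{tr}(D^TPD)$.

A function $h$ is called *homogeneous* if $h(rx)=r^2h(x)$ for $r\ge0$. We write $H[h](x)=H(x,\frac12\nabla h(x))$, so that $H[x^TGx]=x^T\mathcal R(G)x$. Let $\Phi_t^\lambda$ be the flow of $\dot G=\mathcal R(G)+\lambda I$.

*Definition 2:* A *trap* with margin $\delta>0$ is a compact convex set of symmetric matrices which contains $0$ and is forward invariant under $\Phi^\lambda$ for all $|\lambda|\le\delta$.

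### C. The Main Results

**Theorem 1:** Let $(A,B)$ be stabilizable and let $x_0$ be given. The following are equivalent.

(i) For some $\epsilon>0$, Player 2 cannot break $\Gamma_\epsilon$ and Player 1 cannot break $\Gamma_{-\epsilon}$.

(ii) There is a trap.

(iii) There are homogeneous $C^1$ functions with $h_+>0>h_-$ and $H[h_+]<0<H[h_-]$ on $\mathbb R^n\setminus\{0\}$.

*Remark 1:* The values of $\lambda$ for which nobody can break $\Gamma_\lambda$ form an interval, and its interior points satisfy (i). Hence, with at most two exceptions in each family $(\Gamma_\lambda)$, a stabilizable game either has a trap or can be broken.

*Remark 2:* Condition (iii) holds if there are matrices $X_+>0>X_-$ with $\mathcal R(X_+)<0<\mathcal R(X_-)$. This covers the classical case of $Q>0$ with a stabilizing $P\ge0$. It also covers games that neither player can stabilize alone. For $A=B=I_2$, $R_1=R_2=1$ and $Q=\operatorname{diag}(1,-1)$, take $X_+=\operatorname{diag}(3,\frac14)$ and $X_-=-\operatorname{diag}(\frac14,3)$.

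**Theorem 2:** Suppose there is a trap. Then the stabilizing solution $P$ exists, and there are feedbacks $u_i=k_i(t,x)$, $i=1,2$, Lipschitz in $x$ uniformly in $t$, each of which guarantees $V(\theta)$ from every initial state. When both are used, (2) holds.

The next two propositions show that the usual Riccati theory supplies neither the condition nor the strategies.

*Proposition 1:* There is a controllable game with $n=2$ which can be broken, although $\Phi_t^0(0)$ exists for all $t\ge0$ and converges to a stabilizing solution.

*Proposition 2:* There is a controllable game with $n=3$ which has a trap, but in which Player 2 can obtain $\overline J=+\infty$ a.s. against every finite-dimensional linear time-invariant state feedback, static or dynamic.

Now let $\theta$ be unknown. For the given weights, let $\Omega$ be the set of parameters with a trap. These systems are stabilizable by Theorem 2, so $\Omega$ is open by Theorem 1(iii).

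**Theorem 3:** Let $\Theta\subset\Omega$ be nonempty and compact, and let $\varepsilon>0$. Each player has a strategy, depending only on the weights, $\Theta$ and $\varepsilon$, with the following properties for every initial state.

(a) For every $\theta\in\Omega$ and every control of the opponent, the strategy of Player 1 gives $\overline J<\infty$ a.s., and that of Player 2 gives $\underline J>-\infty$ a.s. When both are used, (2) holds, even if the players have chosen different $\Theta$ and $\varepsilon$.

(b) For every $\theta\in\Theta$ and every control of the opponent, these strategies give, respectively,
$$\mathbb P\{\overline J\le V(\theta)\}\ge1-\varepsilon,\qquad \mathbb P\{\underline J\ge V(\theta)\}\ge1-\varepsilon.$$

**Theorem 4:** For every $K\ge0$ there are weights and two controllable systems $\theta',\theta''\in\Omega$, with $n=2$ and differing only in $B_2$, such that no strategy of Player 1 guarantees $V(\theta)+K$ for both $\theta=\theta'$ and $\theta=\theta''$.

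*Remark 3:* Both systems in Theorem 4 satisfy the assumptions of [1]. To secure the value of $\theta'$ against an idle opponent, Player 1 must let the state grow. If the system is $\theta''$, the opponent can profit from this growth. No finite amount of evidence excludes $\theta'$ with certainty, so the opponent can do so again and again.

## III. Proofs

The letter $C$ denotes constants that may change from line to line. Interchanging the players replaces $(Q,S)$ by $(-Q,-S)$ and a trap by its negative, so it suffices to argue for one player. Completion of squares gives, for all $p\in\mathbb R^n$,
$$q(\varphi)+2p^T(Ax+B_1u_1+B_2u_2)=H(x,p)+|u_1+R_1^{-1}B_1^Tp|_{R_1}^2-|u_2-R_2^{-1}B_2^Tp|_{R_2}^2. \tag{3}$$
Also, if $|u_1|+|p|\le C|x|$, then
$$|\varphi|^2\le C\big(|x|^2+|u_2-R_2^{-1}B_2^Tp|_{R_2}^2\big). \tag{4}$$

The first lemma is standard. It follows from the exponential supermartingale and from time change to Brownian motion [20].

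*Lemma 1:* Let $M$ be a continuous local martingale, $\sigma$ a stopping time, and $\beta,b>0$. On $\{\sigma<\infty\}$,
$$\mathbb P\Big\{\sup_{t\ge\sigma}\big[M_t-M_\sigma-\tfrac\beta2(\langle M\rangle_t-\langle M\rangle_\sigma)\big]\ge b\ \Big|\ \mathscr F_\sigma\Big\}\le e^{-\beta b}.$$
Moreover, $M_t=O(1+\langle M\rangle_t^{3/5})$ a.s.

Let $k$ be globally Lipschitz, and let $U\in C^2$ be bounded below, with bounded Hessian and $\nabla U(0)=0$. For $c>0$, we call $(k,U)$ a *$(v,c)$-certificate* for $\theta$ if
$$q(\varphi)+c|\varphi|^2+\nabla U^T(Ax+B_1u_1+B_2u_2)+\tfrac12\operatorname{tr}(D^T\nabla^2U\,D)\le v \tag{5}$$
for all $x,u_2$, with $u_1=k(x)$. Fix a smooth cutoff $\chi$ which vanishes near $0$ and equals $1$ for $|x|\ge1$.

*Lemma 2:*

(1) For every $\eta>0$, a $(v,c)$-certificate for $\theta$ is a $(v+\eta,c/2)$-certificate for all parameters near $\theta$.

(2) Let Player 1 apply the feedback of a $(v,c)$-certificate from a stopping time $\sigma$, and let $0\le a<c$. For every $u_2$, the conditional probability that $\Pi_a(t)+U(x(t))-vt$ ever rises by $b$ above its value at $\sigma$ is at most $e^{-\beta b}$. Here $\beta>0$ depends only on $U$, $c-a$ and a bound on $D$.

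(3) Let $h$ be homogeneous, and suppose that off the origin it is smooth and positive with $H[h]<0$. Then $(-\frac12R_1^{-1}B_1^T\nabla h,\ \chi h)$ is a certificate for some $(v,c)$.

*Proof:* We have $|\nabla U|\le C|x|$. Hence a change of size $r$ in $\theta$ changes the left side of (5) by at most $Cr(1+|\varphi|^2)$, which gives the first claim. The martingale in Itô's formula for $U$ satisfies $d\langle M\rangle\le C|x|^2dt$, so the second follows from Lemma 1. The third follows from (3) and (4), since the cutoff affects only $v$. ∎

We next combine Riccati flows with convex combinations. A *$\delta$-tree* is a finite rooted tree whose edges $e$ carry lengths $t_e\ge0$, shifts $|\lambda_e|\le\delta$ and probabilities $\pi_e>0$. The probabilities on the edges leaving a node sum to one. Leaves are labeled by symmetric matrices, and every other node is labeled by
$$G=\sum_e\pi_e\,\Phi_{t_e}^{\lambda_e}(G_e). \tag{6}$$
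The sum is over the edges leaving that node, $G_e$ is the label at the end of $e$, and the flows are required to exist. The tree has *depth* $t$ if all paths from the root to a leaf have length $t$. The following two lemmas are proved in the Appendix.

*Lemma 3:* Let $\mathcal K$ be a trap with margin $2\delta_0$. Then $\mathcal K$ contains a zero $P$ of $\mathcal R$, and every zero in $\mathcal K$ is stabilizing. There is $C_0$ such that, for all $\delta\le\delta_0$ and $t>0$, the root label of every $\delta$-tree of depth $t$ with leaves in $\mathcal K$ satisfies
$$\|G-P\|\le C_0(\delta+1/t).$$

*Lemma 4:* Suppose there is a trap. Then there are $c_0>0$ and a smooth function $g(s,x)$ on $[0,1]\times(\mathbb R^n\setminus\{0\})$, homogeneous in $x$, such that $g(0,x)=x^TPx$, $g(s,\cdot)$ equals a fixed positive function $h$ for $s$ near $1$, and
$$H[g(s,\cdot)](x)\le-c_0s|x|^2. \tag{7}$$
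The same holds for all nearby parameters, with the same $h$ and $c_0$ and with uniform bounds on the derivatives of $g$ for $|x|=1$.

### A. Proof of Theorem 1

Lemma 4, applied to both players, shows that (ii) implies (iii). Suppose (iii) holds. By $C^1$ approximation on the unit sphere, we may take $h_+$ smooth off the origin. By Lemma 2(3) and 2(2), Player 1 then has a feedback with $\limsup\Pi_\epsilon(T)/T<\infty$ a.s., for all small $\epsilon$ and all $u_2$. Together with its counterpart for Player 2, this gives (i).

Now assume (i), and put $\delta=\epsilon/4$. Let $\mathcal T$ be the set of root labels of $\delta$-trees whose leaves are all labeled $0$. It contains $0$. It is convex, because trees can be joined by edges of length zero. It is preserved by $\Phi^\lambda$, $|\lambda|\le\delta$, as long as the flow exists. If $\mathcal T$ is bounded, these flows cannot escape, and the closure of $\mathcal T$ is a trap. It remains to prove boundedness.

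*Step 1: Descending a tree.* Fix a tree with zero leaves and root label $G$. From a stopping time $\sigma$, Player 2 can descend it as follows. At a node with label $G'$, he chooses an edge with $x^T\Phi_{t_e}^{\lambda_e}(G_e)x\ge x^TG'x$, which exists by (6). He traverses it in time $t_e$. When time $r$ remains on the edge, he sets $G(t)=\Phi_r^{\lambda_e}(G_e)$ and plays $u_2=R_2^{-1}B_2^TG(t)x$.

He reaches a leaf at a time $\tau\le\sigma+T_G$, where $T_G>0$ is a constant. Along the edges $\dot G=-\mathcal R(G)-\lambda(t)I$, with $\lambda(t)$ the current shift. Hence Itô's formula and (3) give, for every $u_1$,
$$\int_\sigma^\tau\big(q+\lambda(t)|x|^2\big)dt\ge x(\sigma)^TGx(\sigma)-C_G+M_\tau-M_\sigma, \tag{8}$$
where $d\langle M\rangle\le C_G|x|^2dt$ and $C_G$ depends only on the tree and $D$.

*Step 2: A fictitious large state.* Choose $L$ with $A+BL$ stable. For a unit vector $\xi$ and $N>0$, put
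$$y(t)=e^{(A+BL)(t-\sigma)}\xi,\qquad \varphi'=\varphi+N(y,Ly).$$
Then $\varphi'$ also solves the differential equation in (1), so Player 2 can descend the tree for $\varphi'$. By Young's inequality,
$$q(\varphi')+2\delta|\varphi'|^2\le q(\varphi)+\epsilon|\varphi|^2+C|\varphi'-\varphi|^2.$$
Consequently (8) gives
$$\Pi_\epsilon(\tau)\ge\Pi_\epsilon(\sigma)+(x(\sigma)+N\xi)^TG(x(\sigma)+N\xi)-C_1N^2-C_G-\zeta, \tag{9}$$
where $\zeta=-(M_\tau-M_\sigma)-\delta\int_\sigma^\tau|x'|^2dt$. The constant $C_1$ does not depend on the tree or on $\xi$. By Lemma 1, $\mathbb P\{\zeta\ge b\mid\mathscr F_\sigma\}\le e^{-\beta b}$, with $\beta$ independent of $N$.

*Step 3: Breaking the game.* Suppose $\xi^TG\xi>C_1$. At each time $\sigma_i=iT_G$, Player 2 starts a descent, choosing $N$ so large that the right side of (9) is at least $i^2-\zeta_i$. Between descents he plays zero. By the Borel–Cantelli lemma, $\zeta_i\le i$ eventually. Since $\tau_i\le(i+1)T_G$, he breaks $\Gamma_\epsilon$, contrary to (i).

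Thus $G\le C_1I$ on $\mathcal T$. The same argument for Player 1 bounds $\mathcal T$ from below. ∎

### B. Proof of Theorem 2

The matrix $P$ exists by Lemma 3. We let the parameter $s$ of Lemma 4 increase slowly with $|x|$. For $\kappa\in(0,1)$, define
$$s(t,x)=\frac{|x|^\kappa}{|x|^\kappa+(1+t)^{\kappa/4}},\qquad U(t,x)=g(s(t,x),x),\qquad k_1=-\tfrac12R_1^{-1}B_1^T\nabla U.$$
We have $|\partial_ts|\le\kappa s$, $|\nabla s|\le\kappa s/|x|$ and $|\nabla^2s|\le Cs/|x|^2$. It follows that $U$ is $C^{1,2}$, also at $x=0$, and
$$\nabla U=2Px+O(s|x|),\qquad \nabla^2U=2P+O(s). \tag{10}$$
In particular $k_1$ is uniformly Lipschitz. With $C$ independent of $\kappa$,
$$|\partial_tU|+\big|H(x,\tfrac12\nabla U)-H[g(s,\cdot)](x)\big|\le C\kappa s|x|^2.$$
Fix $\kappa$ with $C\kappa\le c_0/2$. By (7) and (10),
$$\begin{aligned}|\partial_tU|+H(x,\tfrac12\nabla U)+\tfrac12\operatorname{tr}(D^T\nabla^2U\,D)&\le V(\theta)+Cs-\tfrac{c_0}2s|x|^2\\&\le V(\theta)+C(1+t)^{-\kappa/4}-\tfrac{c_0}4s|x|^2.\end{aligned} \tag{11}$$
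For the last step, note that $Cs$ exceeds $\frac{c_0}4s|x|^2$ only on a fixed ball, where $s\le C(1+t)^{-\kappa/4}$.

Since $U=h>0$ for $|x|\ge C(1+t)^{1/4}$, we have $U\ge-C\sqrt{1+t}$. Put $E_T=\int_0^Ts|x|^2dt$. For $u_1=k_1$ and any $u_2$, Itô's formula, (3) and (11) give
$$\Pi(T)\le V(\theta)T+o(T)-\tfrac{c_0}4E_T+M_T,\qquad d\langle M\rangle\le C|x|^2dt.$$
As $|x|^2\le2s|x|^2+\sqrt{1+t}$, Lemma 1 yields $M_T=O(1+E_T^{3/5}+T^{9/10})$. Therefore
$$\Pi(T)+\tfrac{c_0}8E_T\le V(\theta)T+o(T)\quad\text{a.s.} \tag{12}$$
So $k_1$ guarantees $V(\theta)$. The feedback $k_2$ is obtained by symmetry.

When both are used, $\Pi(T)\ge V(\theta)T-o(T)$, so $E_T=o(T)$ by (12). By (10),
$$\int_0^T|u_1+R_1^{-1}B_1^TPx|^2dt=o(T),$$
and likewise for $u_2-R_2^{-1}B_2^TPx$. The state thus solves a linear equation with the stable matrix $A-SP$, driven by $D\,dw$ and by an input of vanishing average energy. This gives (2). ∎

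### C. Proof of Theorem 3

Player 1 will try certificates in order of optimism. Changing the certificate at a large state can be very expensive, so the strategy is arranged to do this only finitely often.

*Step 1: Certificates that agree at infinity.* We claim that each $\theta_0\in\Omega$ has a bounded open neighborhood $\mathcal N\subset\Omega$, together with $h$, $\bar k$, $a>0$ and $\bar v$, such that:

- (α) $(\bar k,\chi h)$ is a $(\bar v,4a)$-certificate for every $\theta\in\mathcal N$.
- (β) For each $\theta\in\mathcal N$ and $\eta>0$ there are $k,U,\tilde U$, with $U=\tilde U=h$ outside a ball, such that $(k,U)$ is a $(V(\theta)+\eta,c)$-certificate for some $c>0$, and $(k,\tilde U)$ is a $(\bar v-1,4a)$-certificate.

Take $h$ from Lemma 4. Then (α) follows from Lemma 2(3) and 2(1).

For (β), freeze $U$ and $k=k_1$ of the preceding proof at a large time $t_0$. Let $s_*\le(1+t_0)^{-\kappa/4}$ be the value of $s$ on $|x|=1$. Since $s|x|^2\ge s_*(|x|^2-1)$, the assertion on $(k,U)$ follows from (11), (3) and (4).

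Next put $\tilde U=\chi(x)\,g(s_0+(1-s_0)s,x)$, with a small constant $s_0>0$. For $|x|\ge1$, the calculation leading to (11) gives $H(x,\frac12\nabla\tilde U)\le-\frac{c_0}2s_0|x|^2$. There we also have $|\nabla\tilde U-\nabla U|\le Cs_0|x|$. Hence, with $p=\frac12\nabla\tilde U$ and $u_1=k(x)$, the positive square in (3) is at most $Cs_0^2|x|^2$. For small $s_0$, (3) and (4) give a certificate whose constants do not depend on $t_0$ or on $\theta\in\mathcal N$. This proves the claim.

*Step 2: A reserve strategy.* Cover $\Omega$ by countably many such neighborhoods, and list them so that each occurs infinitely often. For each, choose $b$ so that the bound in Lemma 2(2) is at most $1/2$ throughout $\mathcal N$. Apply the current $\bar k$ until the first integer time by which $\Pi_a+\chi h-\bar vt$ has risen by $b$. Then pass to the next entry.

An entry containing the true parameter is kept forever with conditional probability at least $1/2$. So a.s. some entry is kept forever, and for that entry
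$$\limsup_{T\to\infty}\Pi_a(T)/T\le\bar v. \tag{13}$$

*Step 3: The strategy.* Cover $\Theta$ by finitely many neighborhoods $\mathcal N_j$ from Step 1, with data $h_j,\bar k_j$. Put $\underline v=\min_\Theta V$, and take common constants $a$ and $\bar v\ge\underline v$.

For each $\ell\ge1$, compactness, (β) and Lemma 2(1) provide a finite list of $n_\ell$ *trials* $(j,k,U,\tilde U,v)$, with $v\ge\underline v$, and a number $c_\ell>0$. They can be chosen so that every $\theta\in\Theta$ has a *good* trial in the list, meaning that

- $\theta\in\mathcal N_j$ and $v\le V(\theta)+1/\ell$;
- $(k,U)$ is a $(v,c_\ell)$-certificate and $(k,\tilde U)$ is a $(\bar v,2a)$-certificate for $\theta$.

Order each list by increasing $v$. Choose increasing radii $\rho_\ell\ge1$ such that $a\rho_\ell^2\ge\bar v-\underline v$, and $U=\tilde U=h_j$ on $|x|\ge\rho_\ell$ for all trials in list $\ell$. Thresholds $b_\ell$ and deadlines $T_\ell\uparrow\infty$ will be chosen below.

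In stage $\ell$, Player 1 runs through list $\ell$, skipping trials whose index $j$ has been discarded. A trial has two phases, and rises are measured from the start of the phase.

1. Apply $k$ until $t\ge T_\ell$, or until one of $\Pi+U-vt$ and $\Pi_a+\tilde U-\bar vt$ has risen by $b_\ell$.
2. Apply $\bar k_j$ until $|x|\le\rho_\ell$, or until $\Pi_a+h_j-\underline vt$ has risen by $b_\ell$. In the latter case, discard $j$ forever.

If $t\ge T_\ell$ at the end of a trial, stage $\ell+1$ begins. Otherwise the next trial begins. If no trial is available, the reserve strategy is used from then on.

*Step 4: Pathwise bounds.* Consider a trial of stage $\ell$ starting at time $\sigma$. During a nonempty second phase, $U=\tilde U=h_j$ along the path. So the stopping rules give, throughout the trial,
$$\Pi(t)-\Pi(\sigma)\le v(t-\sigma)+2b_\ell+U(x(\sigma))-\inf U, \tag{14}$$
and the same inequality with $(\Pi_a,\bar v,\tilde U)$ in place of $(\Pi,v,U)$.

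Apart from the first trial and those following a discard, every trial starts with $|x|\le\rho_\ell$. For such trials, the terms not involving $t$ in both inequalities are at most a deterministic $K_\ell$. The exceptional trials are finitely many, so they contribute a finite amount. Choose $T_\ell\ge\ell\sum_{i\le\ell+1}n_iK_i$. Then the additive terms accumulated up to time $t$ are $o(t)$.

There are three possibilities. If the reserve strategy is entered, (13) holds a.s. with the constants of its final entry. If some second phase lasts forever, then $\limsup\Pi_a(T)/T\le\underline v$. Otherwise all stages are completed, and summing the bounds for $\Pi_a$ gives (13).

Hence, for every $\theta\in\Omega$, a.s. there is $a>0$ with $\limsup\Pi_a(T)/T<\infty$. Likewise Player 2 obtains $\liminf\Pi_{-a'}(T)/T>-\infty$ for some $a'>0$. Since
$$\Pi_a(T)-\Pi_{-a'}(T)=(a+a')\int_0^T|\varphi|^2dt,$$
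part (a) follows.

*Step 5: The value.* Let $\theta\in\Theta$. Call it an *error* if the first phase of a good trial is ended by a rise, or if an index $j$ with $\theta\in\mathcal N_j$ is discarded.

For $\theta\in\mathcal N_j$, property (α) and the choice of $\rho_\ell$ show that $(\bar k_j,h_j)$ satisfies (5) with $(\underline v,2a)$ on $|x|\ge\rho_\ell$. So the bound of Lemma 2(2) applies to both kinds of error. An error occurs in stage $\ell$ with probability at most $3n_\ell e^{-\beta_\ell b_\ell}$, where $\beta_\ell>0$ is uniform on $\Theta$ and independent of the deadlines. Choose $b_\ell$ to make this at most $\varepsilon2^{-\ell}$, and then choose $T_\ell$ as in Step 4.

With probability at least $1-\varepsilon$ there is no error. On that event no stage goes beyond its first good trial. Thus the reserve strategy is never entered, and every trial run in stage $\ell$ has $v\le V(\theta)+1/\ell$. If a second phase lasts forever, $\overline J\le\underline v\le V(\theta)$. Otherwise, summing (14) gives $\overline J\le V(\theta)$. ∎

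### D. Proof of Theorem 4

*Step 1: The two systems.* For $0<\eta\le0.1$ and $0<r\le1$, take $R_1=R_2=1$, $D=I$ and
$$A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Q=\begin{pmatrix}-\eta&3\\3&0\end{pmatrix},\quad B_1=e_1,\quad B_2'=\sqrt{1+r}\,e_1,\quad B_2''=e_2.$$
Both systems are stabilizable and lie in $\Omega$ by Remark 2. For $\theta'$, use $X_+=\operatorname{diag}(\eta/4,\Lambda)$ and $X_-=-\Lambda I$ with $\Lambda$ large. For $\theta''$, use
$$\mathcal R\begin{pmatrix}5&0\\0&1\end{pmatrix}=\begin{pmatrix}-15-\eta&3\\3&-1\end{pmatrix}<0,\qquad \mathcal R\begin{pmatrix}-1&2\\2&-5\end{pmatrix}=\begin{pmatrix}1-\eta&-5\\-5&31\end{pmatrix}>0.$$
The stabilizing solution for $\theta'$ has entries
$$P_{11}=-\frac{1+\sqrt{1+r\eta}}r,\qquad P_{12}=\frac3{1+\sqrt{1+r\eta}},\qquad P_{22}=\frac r2P_{12}^2.$$
Hence $V(\theta')\to-\infty$ as $r\to0$.

For $\theta''$, let $G=\Phi_\tau^{-\eta}(0)$. At $\eta=0$ we have $G_{12}=3\tau+O(\tau^2)$ and $G_{11}=3\tau^3+O(\tau^4)$. So we can fix first $\tau>0$ and then $\eta>0$ with $G_{11}>2\eta$. Take $X=\operatorname{diag}(\eta,-\Lambda')$, with $\Lambda'$ so large that
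$$G\ge2X,\qquad A^TX+XA+Q-XB_1B_1^TX=\begin{pmatrix}\eta-\eta^2&3\\3&2\Lambda'\end{pmatrix}>0. \tag{15}$$
None of these choices involves $r$. Now choose $r$ so small that
$$m:=2\operatorname{tr}X-V(\theta')-K-1>V(\theta'')+K.$$
Finally add a small multiple of $e_2$ to $B_2'$. This makes $\theta'$ controllable, and preserves both $\theta'\in\Omega$ and the last inequality.

*Step 2: Play against an idle opponent.* Suppose a strategy guarantees $V(\theta')+K$ for $\theta'$. Consider a play for $\theta'$ in which $u_2$ eventually vanishes. Itô's formula, (15) and Lemma 1 give
$$\liminf_{T\to\infty}\frac{\Pi(T)+x(T)^TXx(T)}T\ge\operatorname{tr}X.$$
Since $\Pi+x^TGx\ge2(\Pi+x^TXx)-\Pi$, it follows that
$$\Pi(T)+x(T)^TGx(T)\ge mT\quad\text{for all large }T,\ \text{a.s.} \tag{16}$$

*Step 3: Repeated attacks.* For $i=1,2,\dots$, Player 2 plays zero until the first integer time $T_i\ge i$, after his previous attack, at which the inequality in (16) holds. He then attacks for time $\tau$ by descending the one-edge tree for $\theta''$ with root label $G$.

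We show that every $T_i$ is a.s. finite for $\theta''$. Truncate this strategy after $i-1$ attacks, which does not change the play up to $T_i$. Then $u_2$ eventually vanishes on every path, so (16) holds for $\theta'$.

Under both parameters the controls are the same functionals of the state path and the private randomization. The drifts differ by $(B_2''-B_2')u_2$, and $D=I$. Let $\sigma_N$ be the time at which $\int_0^t|u_2|^2$ reaches $N$. By Girsanov's theorem, the two laws of the play stopped at $\sigma_N$ are equivalent. On every path, $\sigma_N=\infty$ for some $N$. So the two laws have the same null sets, and (16) also holds for $\theta''$. By induction, $T_i<\infty$ a.s.

For $\theta''$, inequality (8) with $\lambda=-\eta$ now gives
$$\Pi(T_i+\tau)\ge mT_i-C-\zeta_i.$$
By Lemma 1, the $\zeta_i$ have uniformly exponential upper tails, so $\zeta_i\le C\log i$ eventually. Therefore $\overline J\ge m>V(\theta'')+K$ a.s. ∎

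## IV. Conclusions

We have studied the game of [1] without the supposition that the players cooperate in stabilizing the system. For stabilizable systems, a convex trap of the Riccati flow is exactly what keeps the payoff finite under small changes of the weights. When a trap exists, the Riccati value can be guaranteed against all controls, and stability follows from each player protecting himself. If both inputs are observed, stability also survives ignorance of the parameters. The value survives on compact parameter sets with arbitrarily high probability, but in general not almost surely.

Several problems remain. The exceptional games of Remark 1 are not classified, and we give no algorithm for deciding whether a trap exists. The adaptive strategies use exhaustive search and come with no rate. We also do not know whether Theorem 3(b) holds with $\Theta=\Omega$.

## Appendix

*Proof of Lemma 3:* Let $\|G\|\le m_0$ on $\mathcal K$, with $m_0\ge1$. Fix a tree as in the lemma and a unit vector $\xi$. Walk from the root at unit speed, choosing edges with probabilities $\pi_e$. This gives a random matrix path $G(r)$, $0\le r\le t$, in $\mathcal K$. Along edges $\dot G=-\mathcal R(G)-\lambda I$, and by (6) the jumps at nodes have conditional mean zero. Let $\dot y=(A-SG)y$ with $y(0)=\xi$. We first show that
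$$\mathbb E\int_0^t|y|^2dr\le3m_0/\delta_0. \tag{17}$$

Add a number $\mu$ to all shifts, keeping the leaves fixed. Write $G^\mu$ for the new labels, and let $f(\mu)=\xi^TG^\mu_{\rm root}\xi$. The derivative $Z=\partial_\mu G^\mu|_{\mu=0}$ vanishes at the leaves and has jumps of conditional mean zero. Along edges,
$$-\dot Z=(A-SG)^TZ+Z(A-SG)+I.$$
Differentiating $y^TZy$ shows that the left side of (17) equals $f'(0)$.

For real $|\mu|<\delta_0$, all labels lie in $\mathcal K$. So $f$ is real analytic there and $|f|\le m_0$. Next let $\operatorname{Im}\mu>0$, and let $G_0$ be complex symmetric with $\operatorname{Im}G_0\ge0$. The flow from $G_0$ is $YX^{-1}$, where
$$\dot X=-AX+SY,\qquad \dot Y=(Q+(\lambda+\mu)I)X+A^TY,\qquad X(0)=I,\quad Y(0)=G_0.$$
For $v\in\mathbb C^n\setminus\{0\}$,
$$\frac d{dr}\operatorname{Im}\big[(Xv)^*Yv\big]=\operatorname{Im}\mu\,|Xv|^2.$$
Hence $\operatorname{Im}[(Xv)^*Yv]>0$ for $r>0$. So $X$ stays invertible, and the flow exists and has positive definite imaginary part. By (6), $f$ is holomorphic in the upper half-plane, with $\operatorname{Im}f>0$. The conjugate statement holds in the lower half-plane.

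Thus $\mu\mapsto\delta_0(f(\mu)-f(0))/(3m_0)$ maps the simply connected domain $\mathbb C\setminus\{\mu\in\mathbb R:|\mu|\ge\delta_0\}$ holomorphically into itself and fixes $0$. By the Riemann mapping theorem and Schwarz's lemma, its derivative at $0$ has modulus at most one. This is (17).

By Brouwer's theorem, each $\Phi_r^0$ has a fixed point in $\mathcal K$. A limit point of these as $r\to0$ is a zero of $\mathcal R$. For any zero $P\in\mathcal K$, apply (17) to a single edge with shift $0$ and leaf $P$. With $F=A-SP$, this gives $\int_0^\infty|e^{Fr}\xi|^2dr\le3m_0/\delta_0$. So $P$ is stabilizing.

Return to the general tree, and put $\Delta=G-P$ and $\bar y(r)=e^{Fr}\xi$. Since $\mathcal R(G)=F^T\Delta+\Delta(A-SG)$, the derivative of $\bar y^T\Delta y$ along edges is $-\lambda\bar y^Ty$. Therefore
$$\xi^T\Delta_{\rm root}\xi=\mathbb E\big[\bar y(r)^T\Delta(r)y(r)\big]+\mathbb E\int_0^r\lambda\,\bar y^Ty\,dr'.$$
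Average over $r\in[0,t]$, and use (17) and the Cauchy–Schwarz inequality. This gives
$$|\xi^T\Delta_{\rm root}\xi|\le\Big(\frac{2m_0}t+\delta\Big)\frac{3m_0}{\delta_0}.\qquad∎$$

*Proof of Lemma 4:* With the notation of Lemma 3, fix $0<\delta\le\delta_0$ such that $9C_0^2\|S\|\delta\le1/4$. Let $\mathcal K_t$ be the closure of the set of root labels of $\delta$-trees of depth $t$ with leaves in $\mathcal K$. These sets are compact and convex, $\mathcal K_0=\mathcal K$, and
$$\Phi_r^\delta(\mathcal K_t)\subset\mathcal K_{t+r}\subset\mathcal K_t. \tag{18}$$
The first inclusion comes from adding an edge above the root, and the second from cutting the tree at depth $t$. By (18), $\mathcal K_t$ is continuous in $t$ for the Hausdorff distance.

For small $\nu>0$, define, with the Frobenius norm,
$$h_t(x)=\max_{G\in\mathcal K_t}\Big\{x^TGx+\nu\big(1-\tfrac12\|G\|_F^2\big)|x|^2\Big\}.$$
Let $|x|=1$. By strict concavity the maximizer $G$ is unique, and hence continuous in $(t,x)$. So $h_t$ is $C^1$ with $\frac12\nabla h_t=Gx+O(\nu)$, and $t\mapsto h_t$ is continuous in $C^1$ on the sphere.

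By (18), the flow $\Phi^\delta$ keeps $G$ in $\mathcal K_t$. Maximality therefore gives
$$\operatorname{tr}\big[(xx^T-\nu G)(\mathcal R(G)+\delta I)\big]\le0.$$
Hence $H[h_t]\le-\delta+O(\nu)$. Also $h_0\ge\nu$, because $0\in\mathcal K$. For small $\nu$, these facts and Lemma 3 give, on the sphere,
$$H[h_t]<-\delta/2\quad(0\le t\le1/\delta),\qquad h_0>0,\qquad |\tfrac12\nabla h_{1/\delta}-Px|<3C_0\delta.$$
These conditions are open in $C^1$. We may thus replace the path from $h_{1/\delta}$ to $h_0$ by a polygon satisfying them, whose vertices $g_1,\dots,g_m=h$ are homogeneous and smooth off the origin.

Add the vertex $g_0=x^TPx$, and put $d=\frac12\nabla g_1-Px$. Since $H[g_0]=0$, on the sphere we have
$$H[(1-s)g_0+sg_1]=sH[g_1]+s(1-s)\,d^TSd\le-s\delta/4.$$
Parametrize the whole polygon smoothly by $s\in[0,1]$. Take the parametrization linear near $0$, constant near $1$, and at rest near the intermediate vertices. Then (7) holds for some $c_0>0$.

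For nearby parameters, keep $g_1,\dots,g_m$ and change only $g_0$. All the strict inequalities persist, because $P$ is continuous. ∎

*Proof of Proposition 1:* Identify $\mathbb R^2$ with $\mathbb C$, put $\alpha=(1+\pi i)/2$, and take
$$dx=(\alpha x+u_1+iu_2)dt+dw,\qquad q=\operatorname{Re}(3\alpha^2x^2)+u_1^2-u_2^2.$$
This system is controllable. The forms $x^TGx=\operatorname{Re}(zx^2)$, $z\in\mathbb C$, are preserved by $\Phi^0$, which acts by $\dot z=(3\alpha-z)(\alpha+z)$. The closed-loop coefficient is $\alpha-z$, so the zero $3\alpha$ is stabilizing and the zero $-\alpha$ is not. The solution from $0$ is
$$z(t)=-\alpha+\frac{4\alpha}{1+3e^{-4\alpha t}}.$$
The denominator could vanish only if $2t=\log3$ were an odd integer. Hence the solution is global and tends to $3\alpha$.

At $t=1/2$ the denominator equals $1-3/e<0$. So $-\alpha$ lies on the segment between $z(0)$ and $z(1/2)$. Any trap would then contain a zero that is not stabilizing, contrary to Lemma 3.

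By Theorem 1, for every small $\epsilon>0$ one of $\Gamma_{\pm\epsilon}$ can be broken. A stabilizing solution is an exponentially stable equilibrium of the Riccati flow. So global existence and convergence from $0$ persist for $\Gamma_{\pm\epsilon}$ when $\epsilon$ is small. ∎

*Proof of Proposition 2:* Take $B_1=e_3$, $B_2=e_1$, $R_1=R_2=1$ and $D=I$, so that $S=\operatorname{diag}(-1,0,1)$. With $\bar e=e_1+e_3$ and a number $\gamma>1$ to be chosen, put
$$F=\begin{pmatrix}-\frac12&-1&-1\\1&0&0\\0&0&-1\end{pmatrix},\qquad P=-\gamma\bar e\bar e^T,$$
$$A=F+SP,\qquad Q=-F^TP-PF-PSP.$$
Then $(A,B)$ is controllable, $P$ is the stabilizing solution, and
$$H(x,Px+p)=2p^TFx-p^TSp. \tag{19}$$

*Existence of a trap.* We verify Theorem 1(iii). If $F^TW+WF=-I$, then $h_-=x^T(P-\eta W)x$ works for small $\eta>0$.

To construct $h_+$, work first on the $(p_1,p_2)$-plane. Put $r^2=p_1^2+p_2^2$, $f=(p_2-p_1/2,\,-p_1)$, and
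$$\omega_0=\frac{p_1p_2(p_1^2-p_2^2)}{r^2},\qquad \omega_1=\frac{\nabla\omega_0\cdot f+r^2}{p_1}-\frac{p_1}2.$$
The numerator $\nabla\omega_0\cdot f+r^2$ vanishes on both axes. So $\omega_1$ is smooth off the origin, and
$$\omega_0(e_1)=0,\qquad \omega_1(e_1)=-\tfrac12,\qquad \nabla\omega_0\cdot f-p_1\omega_1\le-r^2/2.$$
Extend $\omega_0$ and $\omega_1$ smoothly to $\mathbb R^3\setminus\{0\}$, positively homogeneous of degrees two and one. Define
$$\omega(p)=\omega_0(p_1,p_2,\eta p_3)+p_3\,\omega_1(p_1,p_2,\eta p_3)+p_3^2/4.$$
Note that $F^Tp=(f,\,-p_1-p_3)$. For small $\eta>0$, we have $\partial_3^2\omega=\frac12+O(\eta)$ uniformly and $\omega(\bar e)=-\frac14+O(\eta)$. Moreover, $\nabla\omega\cdot F^Tp<0$ on $\{p_3=0\}\setminus\{0\}$.

Let $Y=p_1^2+p_2^2+\nu\omega$. For small $\nu>0$, $Y$ is strongly convex, $Y(\bar e)<1$, and
$$\nabla Y\cdot F^Tp-p^TSp=-p_3^2+\nu\,\nabla\omega\cdot F^Tp<0\qquad(p\ne0). \tag{20}$$
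The function $h(x)=\max_p\{2p^Tx-Y(p)\}$ is homogeneous, $C^1$, and positive off the origin. Its maximizer satisfies $p=\frac12\nabla h(x)$ and $x=\frac12\nabla Y(p)$. So $h_+=x^TPx+h$ has $H[h_+]<0$ by (19) and (20).

Restricting $p$ to multiples of $\bar e$ gives $h(x)\ge(\bar e^Tx)^2/Y(\bar e)$. Fix $1<\gamma<1/Y(\bar e)$. Then $h_+\ge(1-\gamma Y(\bar e))h>0$, as required.

*Failure of linear feedback.* Put $v_1=u_1+B_1^TPx$, $v_2=u_2-B_2^TPx$ and $y=\bar e^Tx$. Without noise and from the zero state,
$$\dot x=Fx+e_3v_1+e_1v_2,\qquad \Pi(T)=\gamma y(T)^2+\int_0^T(v_1^2-v_2^2)dt.$$
Fix a linear time-invariant feedback of Player 1, and regard $v_2$ as the input of the closed loop. We claim that some continuous input $\hat v$ gives $\Pi(T)>0$ for some $T$. This is clear if the $L^2$ gain from $v_2$ to $v_1$ is infinite.

Otherwise the impulse response of $v_1$ decays exponentially, and so does that of $x$, since $F$ is stable. Along the impulse response, $x(0)=e_1$ and $\frac d{dt}(x_1^2+x_2^2)=x_3^2-y^2$. Hence its output $\hat y$ satisfies $\int_0^\infty\hat y^2dt\ge1$. Choose $T$ with $m=\int_0^T\hat y^2dt>1/\gamma$, and let $\hat v(t)=\hat y(T-t)$. This input gives $y(T)=m$ and $\Pi(T)\ge\gamma m^2-m>0$, which proves the claim.

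In the stochastic game, let Player 2 use $v_2(t)=N_i\hat v(t-iT)$ on $[iT,(i+1)T)$. By superposition, $\Pi((i+1)T)$ is a quadratic polynomial in $N_i$ with a positive deterministic leading coefficient. We can therefore choose constants $N_i$ successively so that $\mathbb P\{\Pi((i+1)T)<i^2\}\le2^{-i}$. The Borel–Cantelli lemma gives $\overline J=+\infty$ a.s. ∎
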